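# THE EXACT DIMENSION OF CONVEX REDUCTIONS FOR PERTURBED SEMI-INFINITE $C^{1,\alpha}$ SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider systems of $p$ equations and infinitely many inequalities in $n\ge p+2$ variables, near a point where the extended Mangasarian–Fromovitz constraint qualification holds. The gradients of the data are assumed to be Hölder continuous with exponent $\alpha\in(0,1)$. We look for a map $\Phi$ into $\mathbb R^N$ which turns the inequalities into a constraint $\Phi(x)\in C$, with $C$ convex, so that Robinson's constraint qualification holds. The same $\Phi$ has to serve all small perturbations, including those of the index set. We prove that every such system admits a map $\Phi$ of class $C^{1,\beta}$ if and only if

$$\beta<\alpha\qquad\text{and}\qquad N>1+(n-p-1)\,\frac{1-\beta}{\alpha-\beta}.$$

For $C^1$ maps, the least dimension that always suffices is therefore $\lfloor (n-p-1)/\alpha\rfloor+2$.

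## 1 INTRODUCTION

This paper asks how far a nonlinear semi-infinite constraint system can be made convex and finite-dimensional when its data have no second derivatives. Let $M(\omega)$ be the set of all $x\in\mathbb R^n$ with

$$h(t,x)=a,\qquad g(t,x,y)\ge b(y)\quad(\forall y\in K(t)),\tag{1.1}$$

where the parameter $\omega=(t,a,b)$ ranges over $T\times\mathbb R^p\times C(\mathcal K,\mathbb R)$. The case $p=0$ is allowed. We fix $\omega^0=(t^0,0,0)$ and $x^0\in M(\omega^0)$.

**Standing Assumptions (SA).** We have $0<\alpha<1$ and $m:=n-p-1\ge1$. Further, $T$ is a metric space, $\mathcal K$ is a compact subset of a Euclidean space, and:

- the sets $K(t)\subset\mathcal K$ are nonempty and compact, and $t\mapsto K(t)$ is closed and lower semicontinuous;
- $h$, $g$, $\nabla_xh$ and $\nabla_xg$ exist and are jointly continuous;
- near $x^0$, the maps $\nabla_xh(t,\cdot)$ and $\nabla_xg(t,\cdot,y)$ are $\alpha$-Hölder, uniformly for $y\in\mathcal K$ and $t$ near $t^0$.

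Put $E^0:=\{y\in K(t^0)\mid g(t^0,x^0,y)=0\}$. The *extended Mangasarian–Fromovitz constraint qualification* (EMFCQ) holds at $x^0$ if $\nabla_xh(t^0,x^0)$ has rank $p$ and its kernel contains a vector $\xi$ with $\xi^{\mathrm T}\nabla_xg(t^0,x^0,y)>0$ for all $y\in E^0$.

Klatte and Henrion [9], extending [7], show for $C^1$ data that EMFCQ is equivalent to metric regularity of (1.1). Two reformulations play a role in their work. The cone constraint form involves a convex set, but in an infinite-dimensional space. The epigraph representation [9, Lemma 3.2] is finite-dimensional and uses one change of coordinates for all right-hand sides, but its epigraphs need not be convex. It is natural to ask whether both advantages can be had at once, and at what cost.

**Definition 1.1** A *$C^{1,\beta}$ convex reduction of dimension $N$* of (1.1) consists of neighborhoods $U$ of $x^0$ and $\Omega_0$ of $\omega^0$, a $C^{1,\beta}$ map $\Phi:U\to\mathbb R^N$, and closed convex sets $C(\omega)\subset\mathbb R^N$ such that, for all $\omega=(t,a,b)\in\Omega_0$,

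$$M(\omega)\cap U=\{x\in U\mid h(t,x)=a,\ \Phi(x)\in C(\omega)\},\tag{1.2}$$

and at each point $x$ of this set

$$\nabla_xh(t,x)^{\mathrm T}\pi+D\Phi(x)^{\mathrm T}\ell=0,\quad \ell\in\mathcal N_{C(\omega)}(\Phi(x))\quad\Longrightarrow\quad(\pi,\ell)=0.\tag{1.3}$$

Here $\mathcal N_C$ denotes the normal cone to $C$. ◇

Condition (1.3) is the dual form of Robinson's constraint qualification, so it says that the reduced system is metrically regular [5, 12]. Without it the problem would be trivial, since every closed set is the preimage of a closed convex set under $x\mapsto(x,\|x\|^2)$.

Our purpose is to prove that all systems satisfying SA and EMFCQ have a $C^{1,\beta}$ convex reduction of dimension $N$ if and only if

$$\beta<\alpha\qquad\text{and}\qquad N>1+m\,\frac{1-\beta}{\alpha-\beta}.\tag{1.4}$$

The closest earlier results concern smoother data. The reduction ansatz [8] gives finitely many smooth inequalities under second-order nondegeneracy of the active indices. Without nondegeneracy, Rockafellar's description of lower-$C^2$ functions as convex functions minus a quadratic [13, Thm. 10.33] gives a smooth convex reduction of dimension $m+1$. The same argument works for Lipschitz gradients. Daniilidis and Malick [6] introduced and characterized the lower-$C^{1,\alpha}$ functions, which are the maximum functions arising under SA, and showed that these classes are strictly larger than the lower-$C^2$ class. Thus a quadratic no longer suffices. Sets of the form (1.2), (1.3) are called amenable [13, Def. 10.23]. We have not met the question of the dimension $N$ in this literature.

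Section 2 constructs a substitute for the quadratic. It superposes one-dimensional corrugations of growing frequency, in the spirit of Nash [11] and Kuiper [10] (see [4] for Hölder estimates). The scales are distributed cyclically over the coordinates, as in Assouad's embedding [1]. To reach the exact dimension, corrugations of nearby frequencies must share a coordinate, and the main work is to control their interaction.

Section 3 proves the matching obstruction. A volume count of supporting functionals, of the kind familiar from Alexandrov's maximum principle, gives the non-strict form of the inequality for $N$. Equality is excluded by a density point argument, whose idea comes from the borderline case of Sard's theorem [3]. Section 4 applies both results to (1.1), and Section 5 contains some concluding remarks.

We write $\|\cdot\|$ for the Euclidean norm. For $0<\beta\le1$, a map is $C^{1,\beta}$ if its derivative is locally $\beta$-Hölder, and $C^{1,0}$ means $C^1$. When points $z,w\in\mathbb R^m$ are given, we put

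$$\Delta f:=f(w)-f(z),\qquad R[f]:=\Delta f-Df(z)(w-z).$$

For scalar functions one has the product rule

$$R[f_1f_2]=f_1(z)R[f_2]+f_2(z)R[f_1]+\Delta f_1\,\Delta f_2.\tag{1.5}$$

Finally, a map $\Psi$ from a nonempty open set $V\subset\mathbb R^m$ to $\mathbb R^N$ is called *$\alpha$-exposed* if for each $z\in V$ there is an $\ell\in\mathbb R^N$ with

$$\langle\ell,\Psi(w)-\Psi(z)\rangle\le-\|w-z\|^{1+\alpha}\quad\text{for all $w$ near $z$.}$$

No uniformity in $z$ is required.

## 2 CONSTRUCTION OF EXPOSED MAPS

We first study a single corrugation and then add up infinitely many of them.

### 2.1 A Rounded Triangle Wave

Let $0<\varepsilon\le\frac14$. Define $W:\mathbb R\to\mathbb R$ by $W(s+2)=-W(s)$ and

$$W(s)=1-\frac\varepsilon2-\frac{s^2}{2\varepsilon}\quad(|s|\le\varepsilon),\qquad W(s)=1-|s|\quad(\varepsilon\le|s|\le1).$$

Then $W$ is even and $C^{1,1}$, with $|W|\le1$, $|W'|\le1$, and $|W''|\le1/\varepsilon$ almost everywhere. Put $\rho(u):=\min\{u^2,\varepsilon|u|\}$.

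**Lemma 2.1** *For $s,s'\in\mathbb R$ let $u=s'-s$, $D=W(s')-W(s)$ and $R=D-W'(s)u$. Then*

a. $\varepsilon|R|\le2\rho(u)$;

b. $\frac14D^2-\varepsilon W(s)R\ge\frac1{64}\rho(u)$ *whenever* $|u|\le\frac14$. ◇

**Proof.** Part a follows from $|R|\le\min\{u^2/(2\varepsilon),\,2|u|\}$.

Let $P$ be the left-hand side in b. It is unchanged if both points are reflected in $0$ or shifted by $2$, so we may take $0\le s\le1$. If $s\ge\frac12$, then $W$ has slope $-1$ between $s$ and $s'$, and $P=u^2/4$.

Let $s\le\frac12$, so that $W(s)\ge\frac12$. Let $I$ be the interval with endpoints $s$ and $s'$, let $J=[-\varepsilon,\varepsilon]$, and let $l$ be the length of $I\cap J$. Taylor's formula gives

$$P\ge\frac14D^2+\frac12\int_{I\cap J}|s'-r|\,dr.$$

Three cases cover all possibilities.

- If $l>|u|/4$, the integral is at least $l^2/2$, and $P\ge u^2/64$.
- If $l\le|u|/4$ and $J\not\subset I$, then $I\setminus J$ lies on one side of $J$. Hence $|D|\ge|u|-2l\ge|u|/2$, and $P\ge u^2/16$.
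- If $J\subset I$, then $|u|=|s|+|s'|$, $D=|u|-2|s'|$, and the integral equals $2\varepsilon|s'|$. For $|s'|\ge|u|/4$ we get $P\ge\varepsilon|u|/4$. Otherwise $D\ge|u|/2$, and $P\ge u^2/16$. □

### 2.2 Superposition of the Waves

**Theorem 2.2** *Let $m,d\ge1$ be integers, let $0<\beta<\alpha<1$, and suppose that*

$$d(\alpha-\beta)>m(1-\alpha).\tag{2.1}$$

*Then there are $C^{1,\beta}$ maps $\psi:\mathbb R^m\to\mathbb R^d$ and $\psi_0:\mathbb R^m\to\mathbb R$ with bounded derivatives, a bounded map $\Lambda:\mathbb R^m\to\mathbb R^d$, and constants $c,r_0>0$ such that*

$$R[\psi_0]-\langle\Lambda(z),R[\psi]\rangle\ge c\,\|w-z\|^{1+\alpha}\qquad\text{whenever }\|w-z\|\le r_0.\tag{2.2}$$

◇

**Proof.** *Definition of the maps.* Choose $\sigma$ with

$$m(1-\alpha)<\sigma<d(\alpha-\beta),\tag{2.3}$$

and put $\varepsilon:=\mu^{-\sigma}$. The number $\mu>1$ will be taken large, depending only on $m,d,\alpha,\beta,\sigma$. For $j\ge1$ let $\tau(j)\in\{1,\dots,m\}$ be congruent to $j$ modulo $m$, and set

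$$W_j(w):=W(\mu^jw_{\tau(j)}),\qquad \kappa_j:=\mu^{-(1+\alpha)j},$$

$$f_j:=\mu^{-(1+\beta)j}W_j,\qquad\lambda_j:=(1+\varepsilon)\mu^{-(\alpha-\beta)j}W_j.$$

Write $i\prec j$ if $j-i$ is a positive multiple of $d$. For $\nu=1,\dots,d$ define

$$\psi_\nu:=\sum_{j\equiv\nu\ (\mathrm{mod}\ d)}f_j,\qquad\Lambda_\nu:=\sum_{j\equiv\nu\ (\mathrm{mod}\ d)}\lambda_j,\qquad\psi_0:=\sum_{j\ge1}\Big(\frac12\kappa_jW_j^2+\sum_{i\prec j}\lambda_if_j\Big).$$

*Smoothness.* The map $\Lambda$ is bounded because $\alpha>\beta$. In the series for $\psi_0,\dots,\psi_d$, the term with index $j$ has the form $\mu^{-(1+\beta)j}F_j$. Here $|F_j|\le C$, $\|\nabla F_j\|\le C\mu^j$, and $\nabla F_j$ has Lipschitz constant at most $C\mu^{2j}$, with $C$ independent of $j$. So these series and their derivatives converge uniformly. Over a distance $\delta$, the derivative of each sum changes by at most

$$C\sum_j\mu^{-\beta j}\min\{2,\mu^j\delta\}\le C'\delta^\beta.$$

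*Expansion.* Fix $z$ and $w$, and let $Q$ be the left-hand side of (2.2). Put

$$u_j:=\mu^j(w-z)_{\tau(j)},\qquad D_j:=\Delta W_j,\qquad R_j:=R[W_j].$$

These are the quantities of Lemma 2.1 for $s=\mu^jz_{\tau(j)}$ and $s'=\mu^jw_{\tau(j)}$. All series below converge absolutely. By (1.5),

$$Q=\sum_j\kappa_j\Big(\frac12D_j^2-\varepsilon W_j(z)R_j\Big)+\sum_{i\prec j}Q_{ij},$$

where, with $k=j-i$,

$$\begin{aligned}Q_{ij}&=R[\lambda_if_j]-\lambda_i(z)R[f_j]-\lambda_j(z)R[f_i]\\&=(1+\varepsilon)\kappa_i\Big[\big(\mu^{-(1+\beta)k}-\mu^{-(\alpha-\beta)k}\big)W_j(z)R_i+\mu^{-(1+\beta)k}D_iD_j\Big].\end{aligned}$$

*Waves in the same component of $\psi$.* Since $\kappa_i\mu^{-(1+\beta)k}\le\mu^{-\beta k}\sqrt{\kappa_i\kappa_j}$, we have

$$|Q_{ij}|\le2\mu^{-(\alpha-\beta)k}\kappa_i|R_i|+\mu^{-\beta k}\big(\kappa_iD_i^2+\kappa_jD_j^2\big).$$

Sum over $i$ and over $k=d,2d,\dots$, and use Lemma 2.1a. For large $\mu$ this gives

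$$\sum_{i\prec j}|Q_{ij}|\le\sum_j\kappa_j\Big(8\mu^{\sigma-d(\alpha-\beta)}\rho(u_j)+\frac14D_j^2\Big).$$

By the right inequality in (2.3), we may assume $8\mu^{\sigma-d(\alpha-\beta)}\le1/128$. Now apply Lemma 2.1b to the indices with $|u_j|\le\frac14$, and Lemma 2.1a to the others. We obtain

$$Q\ge\frac1{128}\sum_{|u_j|\le1/4}\kappa_j\rho(u_j)-3\varepsilon\sum_{|u_j|>1/4}\kappa_j|u_j|.\tag{2.4}$$

*Waves in the same variable.* Let $\|w-z\|\le r_0:=\mu^{-m}/4$. Fix $\tau\in\{1,\dots,m\}$, put $\delta_\tau:=|w_\tau-z_\tau|$, and consider the terms of (2.4) with indices $\tau,\tau+m,\tau+2m,\dots$. They vanish if $\delta_\tau=0$.

Otherwise let $j$ be the last of these indices with $u:=\mu^j\delta_\tau\le\frac14$. It exists by the choice of $r_0$, and $u>r_0$. The negative terms have total size

$$3\varepsilon\kappa_ju\sum_{l\ge1}\mu^{-\alpha ml}\le6\varepsilon\mu^{-\alpha m}\kappa_ju\le\max\big\{6\mu^{-\alpha m},\,24\mu^{m(1-\alpha)-\sigma}\big\}\,\kappa_j\rho(u)$$

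for large $\mu$. By the left inequality in (2.3), we may assume that the maximum is at most $1/256$. The variable $\tau$ therefore contributes to (2.4) at least

$$\frac{\kappa_j\rho(u)}{256}\ge\frac{\varepsilon\kappa_ju^2}{256}=\frac{\varepsilon u^{1-\alpha}}{256}\,\delta_\tau^{1+\alpha}\ge\frac{\varepsilon r_0}{256}\,\delta_\tau^{1+\alpha}.$$

Since $\sum_\tau\delta_\tau^{1+\alpha}\ge\|w-z\|^{1+\alpha}$, inequality (2.2) holds with $c=\varepsilon r_0/256$. □

For $\beta<\alpha$ and $d=N-m-1$, condition (2.1) is the same as the second inequality in (1.4).

## 3 THE DIMENSION OF EXPOSED MAPS

We now show that the construction cannot be improved, even in the borderline case.

**Theorem 3.1** *Let $0<\alpha<1$ and $0\le\beta\le1$. If $\Psi:V\subset\mathbb R^m\to\mathbb R^N$ is $\alpha$-exposed and of class $C^{1,\beta}$, then (1.4) holds.* ◇

**Proof.** *Preparations.* Suppose that (1.4) fails. If $\beta\ge\alpha$, replace $\beta$ by a number below $\alpha$ for which the second inequality in (1.4) fails. If $N\le m$, append zero components to $\Psi$ until $N=m+1$. We may thus assume

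$$\beta<\alpha,\qquad N\ge m+1,\qquad\gamma:=\alpha m+(\alpha-\beta)(N-m-1)\le m.\tag{3.1}$$

The map $\Psi$ is not locally constant. After shrinking $V$ to a suitable ball, we have a unit vector $e\in\mathbb R^N$ and a constant $C_0\ge1$ such that, for all $z,w\in V$,

$$D\Psi(z)^{\mathrm T}e\ne0,\qquad\|D\Psi(z)\|\le C_0,\qquad\|R[\Psi]\|\le C_0\|w-z\|^{1+\beta}.$$

Let $V'$ be the closed concentric ball of half the radius. For small $c>0$ consider the condition

$$\langle\ell,\Psi(w)-\Psi(z)\rangle\le-c\,\|\ell\|\,\|w-z\|^{1+\alpha}\qquad(\|w-z\|\le c).\tag{3.2}$$

The points $z\in V'$ which satisfy (3.2) with some unit vector $\ell$ form a closed set, and these sets exhaust $V'$ as $c\downarrow0$. We can therefore fix $c\le1$ and a compact set $A$ of such points, of positive measure and of diameter at most $c$.

Let $L$ be the cone of all $\ell\ne0$ which satisfy (3.2) for some $z\in A$. Then $L\cup\{0\}$ is closed. Adding the inequalities (3.2) for two such pairs $(z,\ell)$ and $(z',\ell')$ gives

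$$c\,\|\ell\|\,\|z-z'\|^\alpha\le C_0\|\ell-\ell'\|.\tag{3.3}$$

Hence $z=Z(\ell)$ for a continuous surjection $Z:L\to A$ which is constant on rays. Fermat's rule gives $D\Psi(z)^{\mathrm T}\ell=0$.

For $z\in A$ and $0<r\le1$ define the convex set

$$P(z,r):=\{\ell'\in\mathbb R^N\mid\|\ell'\|\le3,\ \langle\ell',\Psi(w)-\Psi(z)\rangle<0\ \text{ for all }w\in A\text{ with }\|w-z\|\ge r\}.$$

The sets $P(z,r)$ and $P(z',r)$ are disjoint if $\|z-z'\|\ge r$. We write $\operatorname{vol}$ for Lebesgue measure in $\mathbb R^N$ and $|S|$ for the outer measure of $S\subset A$. A maximal $r$-separated subset of $S$ has at least $|S|/(2r)^m$ points.

*Step 1: a box in $P(z,r)$.* Let $\ell\in L$ be a unit vector and $z=Z(\ell)$. Choose an orthonormal basis $\ell_1=\ell,\ell_2,\dots,\ell_N$ whose first $N-m$ vectors lie in the kernel of $D\Psi(z)^{\mathrm T}$. Put $\kappa:=c/(3C_0N)$, and let $X(\ell,r)$ be the set of all $\sum s_i\ell_i$ with

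$$1\le s_1\le2,\qquad|s_i|\le\kappa r^{\alpha-\beta}\ \ (2\le i\le N-m),\qquad|s_i|\le\kappa r^\alpha\ \ (i>N-m).$$

An element $\ell'=s_1\ell+\nu$ of this box satisfies

$$\|\nu\|\le N\kappa r^{\alpha-\beta}\le1,\qquad\|D\Psi(z)^{\mathrm T}\ell'\|=\|D\Psi(z)^{\mathrm T}\nu\|\le\tfrac c3r^\alpha.\tag{3.4}$$

For $w\in A$ with $\|w-z\|\ge r$, it follows that

$$|\langle\nu,\Psi(w)-\Psi(z)\rangle|\le\tfrac c3r^\alpha\|w-z\|+\tfrac c3r^{\alpha-\beta}\|w-z\|^{1+\beta}\le\tfrac{2c}3\|w-z\|^{1+\alpha}.$$

Together with (3.2) and (3.1), this yields

$$X(\ell,r)\subset P(z,r),\qquad\operatorname{vol}X(\ell,r)=(2\kappa)^{N-1}r^\gamma\ge(2\kappa)^{N-1}r^m.\tag{3.5}$$

*Step 2: if $A'\subset A$ is compact and $|A'|>0$, then $\operatorname{vol}Z^{-1}(A')>0$.* Choose one box for each point of a maximal $r$-separated subset of $A'$. By (3.5), these boxes are disjoint and have total volume at least $2^{-m}(2\kappa)^{N-1}|A'|$. By (3.4), they lie within distance $N\kappa r^{\alpha-\beta}$ of the compact set

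$$\{\ell\in Z^{-1}(A')\mid1\le\|\ell\|\le2\}.$$

Letting $r\downarrow0$ shows that this set has positive volume.

*Step 3: density points.* Call $\ell\in L$ an *$e$-density point* if $0$ is a Lebesgue density point of $\{s\in\mathbb R\mid\ell+se\in L\}$. This property is invariant under positive scaling. By Fubini's theorem and the density theorem, almost every $\ell\in L$ has it. We claim that, for such an $\ell$ and $z=Z(\ell)$,

$$r^{-m}\operatorname{vol}P(z,r)\to\infty\qquad(r\downarrow0).\tag{3.6}$$

We may take $\|\ell\|=1$. Fix an integer $j\ge1$, and let $s>0$ be small with $\ell+se\in L$. Each of the $j$ equal subintervals of $[0,s]$ contains a number $s'$ with $\ell+s'e\in L$. Applying (3.3) along the resulting chain gives

$$\|Z(\ell+se)-z\|\le C(j+1)(2s/j)^{1/\alpha},$$

with $C$ independent of $j$. Since $1/\alpha>1$ and $j$ is arbitrary, we get $\|Z(\ell+se)-z\|=o(s^{1/\alpha})$.

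Now fix $k\ge1$. For every small $r$ there is an $s\in[kr^\alpha,2kr^\alpha]$ with $\ell':=\ell+se\in L$. The point $z':=Z(\ell')$ satisfies $\|z'-z\|=o(r)$. For $w\in A$ with $\|w-z\|\ge r$, two applications of (3.2) give

$$\begin{aligned}\langle\ell',\Psi(w)-\Psi(z)\rangle&=\langle\ell',\Psi(w)-\Psi(z')\rangle+\langle\ell,\Psi(z')-\Psi(z)\rangle+s\langle e,\Psi(z')-\Psi(z)\rangle\\&\le-\tfrac c2(r/2)^{1+\alpha}+2kC_0r^\alpha\|z'-z\|.\end{aligned}$$

This is negative for small $r$, so $\ell'\in P(z,r)$. By convexity, $P(z,r)$ contains the sets

$$X_\theta:=(1-\theta)X(\ell,r)+\theta\ell'\qquad(0\le\theta\le\tfrac12),$$

each of volume at least $2^{-N}(2\kappa)^{N-1}r^m$.

Put $\eta:=\|D\Psi(z)^{\mathrm T}e\|>0$. By (3.4), $D\Psi(z)^{\mathrm T}$ maps $X_\theta$ into the ball of radius $r^\alpha$ around $\theta sD\Psi(z)^{\mathrm T}e$. Hence $X_\theta$ and $X_{\theta'}$ are disjoint when $|\theta-\theta'|\ge3/(k\eta)$. Thus $P(z,r)$ contains at least $k\eta/6$ disjoint sets $X_\theta$. As $k$ is arbitrary, (3.6) follows.

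*Step 4: conclusion.* Let $S$ be the set of all $z\in A$ which satisfy (3.6). Let $S_{k,\delta}$ be the set of all $z\in A$ with $\operatorname{vol}P(z,r)\ge kr^m$ for every $r\le\delta$. The sets $P(z,r)$ belonging to an $r$-separated subset of $S_{k,\delta}$ are disjoint and lie in a ball of radius $3$. Therefore $|S_{k,\delta}|\le2^m6^N/k$.

As $\delta\downarrow0$, the sets $S_{k,\delta}$ increase, and their union contains $S$. So $|S|\le2^m6^N/k$ for every $k$, and $S$ is a null set.

Choose a compact set $A'\subset A\setminus S$ with $|A'|>0$. By Step 3, $Z^{-1}(A')$ contains no $e$-density point and hence has volume zero. This contradicts Step 2. □

**Corollary 3.2** *Let $0<\alpha<1$ and $0\le\beta\le1$. An $\alpha$-exposed $C^{1,\beta}$ embedding of an open subset of $\mathbb R^m$ into $\mathbb R^N$ exists if and only if (1.4) holds.* ◇

**Proof.** Necessity is Theorem 3.1. For sufficiency, apply Theorem 2.2 with $d=N-m-1$, after increasing $\beta$ slightly if $\beta=0$. Then take

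$$\Psi(w)=(w,\psi(w),\psi_0(w)),\qquad\ell=c^{-1}\big(\nabla\psi_0(z)-D\psi(z)^{\mathrm T}\Lambda(z),\ \Lambda(z),\ -1\big).\qquad\square$$

For example, $\mathbb R^3$ contains an $\alpha$-exposed $C^{1,\beta}$ arc exactly when $\beta<2\alpha-1$.

## 4 CONVEX REDUCTION OF THE FEASIBLE SET MAPPING

We now return to the system (1.1).

### 4.1 Epigraphs with a Hölder Estimate

The following lemma is a variant of the epigraph representation in [7, 9]. We include a proof because we need an estimate that is uniform in all parameters.

**Lemma 4.1** *Suppose SA, EMFCQ at $x^0$, and $E^0\ne\emptyset$. Then there are affine coordinates $x=(v,w,\zeta)\in\mathbb R^p\times\mathbb R^m\times\mathbb R$ centered at $x^0$, a product $U=B_v\times B\times B_\zeta$ of open balls around the origin, a neighborhood $\Omega_0$ of $\omega^0$, a constant $C_1$, and functions $\phi_\omega:B\to\mathbb R$ such that, for all $\omega\in\Omega_0$:*

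a. $\nabla_vh(t,x)$ *is invertible for all* $x\in U$;

b. $M(\omega)\cap U=\{x\in U\mid h(t,x)=a,\ \zeta\ge\phi_\omega(w)\}$;

c. *for each $z\in B$ there is a vector $q_z$ with $\|q_z\|\le C_1$ and*

$$\phi_\omega(w)\ge\phi_\omega(z)+\langle q_z,w-z\rangle-C_1\|w-z\|^{1+\alpha}\qquad(\forall w\in B).$$

◇

**Proof.** Choose the coordinates so that $\{v=0\}$ is the kernel of $\nabla_xh(t^0,x^0)$ and the last basis vector is the vector $\xi$ from EMFCQ. Then a holds on small neighborhoods.

By the implicit function theorem with parameters, $h(t,x)=a$ is locally equivalent to $v=v(t,a,w,\zeta)$. The derivative of this function with respect to $(w,\zeta)$ is $-(\nabla_vh)^{-1}\nabla_{(w,\zeta)}h$. It is jointly continuous and vanishes at the reference point. Locally it is bounded and therefore, by SA, uniformly $\alpha$-Hölder in $(w,\zeta)$. Put

$$\tilde g_\omega(w,\zeta,y):=g\big(t,(v(t,a,w,\zeta),w,\zeta),y\big)-b(y),\qquad G_\omega(w,\zeta):=\min_{y\in K(t)}\tilde g_\omega(w,\zeta,y).$$

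The gradients of $\tilde g_\omega$ with respect to $(w,\zeta)$ are locally bounded and $\alpha$-Hölder, uniformly in $\omega$ and $y$.

By Berge's maximum theorem (see [2, Section 4.2]), $G$ is continuous in $(\omega,w,\zeta)$, and the set of minimizing indices is upper semicontinuous. At the reference point, $G=0$ and this set is $E^0$, on which $\partial_\zeta\tilde g>0$. After shrinking the neighborhoods, we therefore have $\eta>0$ and a neighborhood $O$ of $E^0$ in $\mathcal K$ with two properties: all minimizing indices lie in $O$, and $\partial_\zeta\tilde g_\omega\ge\eta$ on $B\times B_\zeta\times O$. Using an index that minimizes at $(w,\zeta')$, we get

$$G_\omega(w,\zeta')-G_\omega(w,\zeta)\ge\eta(\zeta'-\zeta)\qquad(\zeta<\zeta').\tag{4.1}$$

In particular, $G_{\omega^0}(0,\cdot)$ changes sign in $B_\zeta$. After shrinking $B$ and $\Omega_0$ once more, so does every $G_\omega(w,\cdot)$. Its unique zero $\phi_\omega(w)$ satisfies b. The functions $G_\omega$ are uniformly Lipschitz, and by (4.1) so are the functions $\phi_\omega$.

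Finally, let $y$ be a minimizing index at $(z,\phi_\omega(z))$. Expanding $\tilde g_\omega(\cdot,\cdot,y)$ at that point, where it vanishes, gives

$$0\le\tilde g_\omega(w,\phi_\omega(w),y)\le\langle\nabla_w\tilde g_\omega,w-z\rangle+\partial_\zeta\tilde g_\omega\cdot(\phi_\omega(w)-\phi_\omega(z))+C\|w-z\|^{1+\alpha}$$

with a uniform constant $C$. Division by $\partial_\zeta\tilde g_\omega\ge\eta$ yields c. □

### 4.2 Existence of a Reduction

**Theorem 4.2** *Suppose SA and EMFCQ at $x^0$. If $\beta\ge0$ and $N$ satisfy (1.4), then (1.1) has a $C^{1,\beta}$ convex reduction of dimension $N$. Up to an affine change of the variable $x$ and a restriction of the domain, the map $\Phi$ depends only on $n,p,N,\alpha,\beta$.* ◇

**Proof.** Put $d=N-m-1$. Choose $\beta<\beta'<\alpha'<\alpha$ with $d(\alpha'-\beta')>m(1-\alpha')$. Let $\psi,\psi_0,\Lambda,c,r_0$ be given by Theorem 2.2 for $\alpha'$ and $\beta'$, and define

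$$\Phi(v,w,\zeta):=\big(w,\ \psi(w),\ \zeta+\psi_0(w)\big)\in\mathbb R^N.$$

If $E^0=\emptyset$, the inequalities are inactive near $(\omega^0,x^0)$, and we take $C(\omega)=\mathbb R^N$. Otherwise we use the coordinates of Lemma 4.1 and shrink $B$ until

$$\operatorname{diam}B\le r_0,\qquad C_1(\operatorname{diam}B)^{\alpha-\alpha'}\le c.$$

Fix $\omega\in\Omega_0$. For $z\in B$ define an affine function on $\mathbb R^m\times\mathbb R^d$ by

$$l_z(w,w^*):=\phi_\omega(z)+\psi_0(z)+\big\langle q_z+\nabla\psi_0(z)-D\psi(z)^{\mathrm T}\Lambda(z),\,w-z\big\rangle+\langle\Lambda(z),w^*-\psi(z)\rangle.$$

By Lemma 4.1c and (2.2), every $w\in B$ satisfies

$$\phi_\omega(w)+\psi_0(w)-l_z(w,\psi(w))\ge-C_1\|w-z\|^{1+\alpha}+c\|w-z\|^{1+\alpha'}\ge0,$$

and the left-hand side vanishes at $w=z$. The slopes of the $l_z$ are uniformly bounded. Hence $H_\omega:=\sup_{z\in B}l_z$ is a finite, Lipschitz, convex function, and

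$$H_\omega(w,\psi(w))=\phi_\omega(w)+\psi_0(w)\qquad(\forall w\in B).$$

Let $C(\omega)$ be the epigraph of $H_\omega$. Then $\Phi(x)\in C(\omega)$ is equivalent to $\zeta\ge\phi_\omega(w)$, which proves (1.2).

Let $(\pi,\ell)$ satisfy the premise of (1.3). Since $\Phi$ does not depend on $v$, Lemma 4.1a gives $\pi=0$. The $\zeta$-component of the equation then shows that the last component of $\ell$ is zero. The epigraph of a finite convex function has no nonzero normal with this property. Hence $\ell=0$. □

### 4.3 Optimality

One system shows the necessity of (1.4) for all $\beta$ and $N$. Let $\mathcal K$ be the closed unit ball of $\mathbb R^m$. Let $T$ be the space of its nonempty compact subsets with the Hausdorff metric, and put $K(t)=t$ and $t^0=\mathcal K$. For $x=(v,w,\zeta)$ consider

$$v=a,\qquad\zeta+\|w-y\|^{1+\alpha}\ge b(y)\quad(\forall y\in K(t)).\tag{4.2}$$

This system satisfies SA and EMFCQ at $x^0=0$. Near that point, its unperturbed inequalities simply say $\zeta\ge0$.

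**Theorem 4.3** *Let $m\ge1$, $0<\alpha<1$ and $0\le\beta\le1$. If (4.2) has a $C^{1,\beta}$ convex reduction of dimension $N$, then (1.4) holds. This remains true if (1.2) and (1.3) are required only for the right-hand side perturbations $(t^0,0,b)\in\Omega_0$, or only for the index set perturbations $(t,0,0)\in\Omega_0$.* ◇

**Proof.** Put $\Phi_0(w,\zeta):=\Phi(0,w,\zeta)$, and let $\Psi(w):=\Phi_0(w,0)$ on a small ball $V$ around $0$. By Theorem 3.1, it suffices to show that $\Psi$ is $\alpha$-exposed.

Fix $z\in V$. For small $\eta>0$, the set $\Omega_0$ contains both parameters

$$\big(t^0,\ 0,\ -\eta\|\cdot-z\|\big)\qquad\text{and}\qquad\big(\{z\}\cup\{y\in\mathcal K\mid\|y-z\|\ge\eta\},\ 0,\ 0\big).$$

Let $\omega$ be either of them. The inequalities in (4.2) read $\zeta\ge-\vartheta(w)$, where

$$\vartheta(w):=\min_{y\in K(t)}\big(\|w-y\|^{1+\alpha}-b(y)\big).$$

For $w$ near $z$ we have

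$$\tfrac14\|w-z\|^{1+\alpha}\le\vartheta(w)\le\|w-z\|^{1+\alpha}.\tag{4.3}$$

The upper bound comes from $y=z$. For the first parameter, the lower bound holds because $\|w-y\|$ or $\|y-z\|$ is at least $\|w-z\|/2$. For the second, $z$ is the point of $K(t)$ nearest to $w$.

By (1.2) and (4.3), the vector $(0,-1)$ is a regular (Fréchet) normal to $\Phi_0^{-1}(C(\omega))$ at $(z,0)$. Since $h(t,x)=v$, condition (1.3) says that $D\Phi_0(z,0)^{\mathrm T}$ annihilates no nonzero element of $\mathcal N_{C(\omega)}(\Psi(z))$. Under this qualification, every normal to the preimage of a closed convex set under a $C^1$ map is the image of a normal to that set under the transposed Jacobian [13, Thm. 6.14]. So there is an $\ell$ with

$$\ell\in\mathcal N_{C(\omega)}(\Psi(z)),\qquad D\Phi_0(z,0)^{\mathrm T}\ell=(0,-1).$$

For $w$ near $z$, the point $\Phi_0(w,-\vartheta(w))$ belongs to the convex set $C(\omega)$. Hence

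$$\langle\ell,\Phi_0(w,-\vartheta(w))-\Psi(z)\rangle\le0.$$

Moreover, $\langle\ell,\partial_\zeta\Phi_0\rangle\le-\frac12$ near $(z,0)$. Integrating over $-\vartheta(w)\le\zeta\le0$ and using (4.3), we obtain

$$\langle\ell,\Psi(w)-\Psi(z)\rangle\le-\tfrac12\vartheta(w)\le-\tfrac18\|w-z\|^{1+\alpha}.$$

Thus $8\ell$ has the required property at $z$. □

Theorems 4.2 and 4.3 together answer the question of Section 1.

**Corollary 4.4** *Fix $n\ge p+2$ and $0<\alpha<1$. For $0\le\beta<\alpha$, the least $N$ such that every system (1.1) satisfying SA and EMFCQ at $x^0$ has a $C^{1,\beta}$ convex reduction of dimension $N$ is*

$$N=\Big\lfloor(n-p-1)\,\frac{1-\beta}{\alpha-\beta}\Big\rfloor+2.$$

*For $\alpha\le\beta\le1$, no such $N$ exists.* ◇

## 5 CONCLUDING REMARKS

For Lipschitz gradients, the map $(w,\zeta)\mapsto(w,\zeta+C\|w\|^2)$ gives a reduction of dimension $m+1$, which is a change of coordinates. By Theorem 4.3, this is impossible in general as soon as $\alpha<1$, and $\Phi$ must in general be less smooth than the data. With $C^1$ maps, one additional dimension suffices for all systems exactly when $\alpha>m/(m+1)$.

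Under the bare $C^1$ assumptions of [9], there may be no reduction at all. Replace the power in (4.2) by $\int_0^{\|w-y\|}dr/\log(2+1/r)$. The proof of Theorem 4.3, with the index set perturbations, then makes $\Psi$ $\alpha$-exposed for every $\alpha\in(0,1)$. This contradicts Theorem 3.1.

Our lower bound depends on the requirement that one map $\Phi$ serve all small perturbations. If $\Phi$ may be adapted to a single feasible set, Theorem 4.2 still bounds the dimension from above, but we do not claim that this bound is optimal. We also have not examined whether additional smoothness of $g$ in the index variable lowers the dimension.
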